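# A sharp contraction threshold for sparse optimization of functionals with nonconvex fidelity terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterative soft thresholding with decreasing thresholds for $\ell_1$-penalized functionals with a nonconvex fidelity term. Dahlke, Fornasier, Friedrich and Raasch proved linear convergence to a stationary point under a contraction condition on index sets whose size grows like $\alpha^{-2}$, where $\alpha$ is the regularization parameter. Let the stationary point have $s$ nonzero entries. Suppose that, within a ball of explicit radius, the gradient step is a contraction with constant $\gamma_0$ on each coordinate subspace of dimension at most $L$ containing this point. We show that for $\gamma_0^2<1-s/L$ the iteration is monotone and linearly convergent, whatever the value of $\alpha$. For $\gamma_0^2>1-s/L$ we construct problems in which the point is the unique global minimizer, yet every algorithm using only values and derivatives of the operator needs exponentially many evaluations in $s$, for fixed $\gamma_0$ and $L/s$. We also remove the term $\alpha^{-2}$ under the original hypothesis, which asks only for contraction towards the stationary point. Finally, under Lipschitz assumptions, we give a larger size, governed by the residual, at which contraction implies global minimality.

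**MSC 2020:** 65K10, 65J15, 47J06, 90C26, 90C60.

**Key Words:** Iterative thresholding, nonconvex optimization, nonlinear operator equations, restricted isometry property, oracle complexity.

## 1 Introduction

The purpose of this paper is to determine how much contractivity is needed for the efficient minimization of functionals

$$\Gamma_{\boldsymbol\alpha}(u):=\|K(u)-y\|_Y^2+2\|u\|_{1,\boldsymbol\alpha},\qquad \|u\|_{1,\boldsymbol\alpha}:=\sum_{\mu\in\mathcal J}\alpha_\mu|u_\mu|. \tag{1}$$

Here $\mathcal J$ is countable, $K$ is a continuously Fréchet differentiable map from $\ell_2=\ell_2(\mathcal J)$ to a real Hilbert space $Y$, and $\alpha_\mu\ge\alpha>0$. We write $\|\cdot\|$ for the $\ell_2$-norm and $v_\Lambda$ for the restriction of $v$ to $\Lambda\subset\mathcal J$.

Such functionals arise in the Tikhonov regularization of nonlinear equations $K(u)=y$ with sparse solutions. There $\alpha$ tends to zero with the noise level, so the dependence of all hypotheses on $\alpha$ matters.

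Put $f(u):=\frac12\|K(u)-y\|_Y^2$, and let $\mathbb S_{\boldsymbol\tau}(x)_\mu:=\operatorname{sgn}(x_\mu)(|x_\mu|-\tau_\mu)_+$ denote soft thresholding. For $\lambda>0$ we consider the iteration

$$u^{(n+1)}:=\mathbb S_{\boldsymbol\alpha^{(n)}/\lambda}\big(T(u^{(n)})\big),\qquad T:=\mathrm{Id}-\tfrac1\lambda\nabla f,\qquad u^{(0)}:=0. \tag{2}$$

With constant thresholds this is the method of [2, 7]. Thresholds $\boldsymbol\alpha^{(n)}$ decreasing to $\boldsymbol\alpha$ were analyzed in [6] for linear $K$, and by Dahlke, Fornasier, Friedrich and Raasch [5] for nonlinear $K$.

Our point of departure is [5, Theorem 2.4]. Let $u^*$ be a stationary point of (1), with support $S$ of size $s$. The central hypothesis of that theorem is that, for some $\gamma_0<1$,

$$\begin{gathered}\|(T(v)-T(u^*))_{S\cup\Lambda}\|\le\gamma_0\|v-u^*\|\\ \text{whenever }\|v-u^*\|\le\|u^*\|,\quad \#\operatorname{supp}v\le L,\quad \operatorname{supp}v\subset\Lambda,\quad \#\Lambda\le2L.\end{gathered} \tag{3}$$

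Under further Lipschitz conditions and for large $\lambda$, it yields monotonicity and linear convergence to $u^*$. The order required is

$$L=\frac{4C_T^2\|u^*\|^2\lambda^2}{\alpha^2}+4C\,|T(u^*)|_{\ell_p^w}^p\Big(\frac\alpha\lambda\Big)^{-p}, \tag{4}$$

where $C_T$ is a Lipschitz constant of $T$ and $0<p<2$. The second term bounds $s$. The first term blows up as $\alpha\to0$ even if $s$ stays bounded.

Smaller orders are known in related settings, in terms of a restricted condition number $\kappa$ of $f$. For homotopy methods with $\alpha$ above the noise level of an $s$-sparse target, Xiao and Zhang [17] need order $C\kappa s$ for least squares. Wang, Liu and Zhang [16] need order $C\kappa^2s$ in a framework that includes nonconvex losses. For sparsity-constrained minimization, the order $C\kappa^2s$ of [8] has been reduced to $C\kappa s$, see [1, 11]. Lin, Mirrokni and Woodruff [10] showed that the exponent of $\kappa$ is optimal for polynomial-time sparse least squares, assuming a small-set expansion hypothesis. Chen and Maleki [4] treat hard thresholding for nonlinear observations under a condition like (3) with constant below $1/2$.

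Sharp constants are known for linear $K$. Cai and Zhang [3] proved that the restricted isometry condition $\delta_L^2<1-s/L$ is sharp for recovery by $\ell_1$-minimization when $L\ge4s/3$. Zhang [19] obtained the same threshold for global minimizers of the penalized problem. These results concern minimizers rather than iterations, and their proofs use linearity.

We show that the same inequality,

$$\gamma_0^2<1-\frac sL, \tag{5}$$

separates the tractable from the intractable nonlinear problems.

- **Convergence.** Suppose that, on a ball of explicit radius, $T$ is a $\gamma_0$-contraction after restriction to each index set of size at most $L$ containing $S$. Under (5), the iteration (2) with geometrically decreasing thresholds is sparse, monotone and linearly convergent (Theorem 2.3). We need neither Lipschitz bounds outside these sets nor strict complementarity. In terms of $\kappa$, (5) reads $L>s(\kappa+1)^2/(4\kappa)$. Theorem 2.5 gives the same order for $\ell_1$ penalties in the noisy setting of [16, 17].
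- **Optimality.** If (5) is strictly reversed, every algorithm based on evaluations of $K$ and $K'$ needs exponentially many of them in the worst case (Theorem 4.1). The algorithm may be randomized and may use nonsparse points. No complexity assumption is made.

These two theorems form our main result. To our knowledge, the exact threshold for nonlinear problems was not known before. The case of equality in (5) remains open, and the lower bound says nothing about linear $K$.

Theorem 2.3 uses contraction between any two points, whereas (3) involves only the point $u^*$. Theorem 2.6 therefore treats (3) exactly as stated. It replaces (4) by a multiple of $s$ for decreasing thresholds, and by any $L$ satisfying (5) for adaptive thresholds.

Section 2 contains the convergence analysis. Section 3 gives conditions under which the limit is the global minimizer, and Section 4 proves the lower bound.

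## 2 Convergence analysis

We first prove a result about an arbitrary sparse reference vector. We apply it to stationary points and to sparse solutions of noisy equations. Afterwards we turn to hypothesis (3) and to examples.

### 2.1 A general convergence result

A point $u^*$ is stationary for (1) if and only if $u^*=\mathbb S_{\boldsymbol\alpha/\lambda}(T(u^*))$. With $g^*:=\nabla f(u^*)$, this means

$$|g^*_\mu|\le\alpha_\mu,\qquad \alpha_\mu|u_\mu^*|+g^*_\mu u^*_\mu=0,\qquad\mu\in\mathcal J. \tag{6}$$

In particular, $u^*$ is finitely supported. Scalar soft thresholding is $1$-Lipschitz both in its argument and in its threshold. We write $\boldsymbol\tau+t$ for $(\tau_\mu+t)_\mu$.

Fix a vector $\bar u$ with support $S$ of size $s$, an integer $L>s$, and a ball $\mathcal B:=\{v:\|v-\bar u\|\le r\}$. Call $\Lambda$ *admissible* if $S\subset\Lambda$ and $\#\Lambda\le L$. We consider two conditions, with constants $0\le\gamma_0\le\gamma_1<1$. They are required for all admissible $\Lambda$ and all $v,w\in\mathcal B$ supported in $\Lambda$:

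$$\|(T(v)-T(\bar u))_\Lambda\|\le\gamma_0\|v-\bar u\|, \tag{C0}$$

$$\|(T(v)-T(w))_\Lambda\|\le\gamma_1\|v-w\|. \tag{C1}$$

Condition (C1) implies (C0) with $\gamma_0=\gamma_1$. We keep two constants because only $\gamma_0$ enters (5). Integrating (C1) along a segment gives

$$\Big|f(v)-f(w)-\langle\nabla f(w),v-w\rangle-\frac\lambda2\|v-w\|^2\Big|\le\frac{\lambda\gamma_1}2\|v-w\|^2. \tag{7}$$

For $w=\bar u$, the same bound with $\gamma_0$ follows from (C0) alone. Under (5), we define

$$\chi:=\sqrt{(1-\gamma_0^2)\Big(1-\frac sL\Big)}-\gamma_0\sqrt{\frac sL},\qquad q_0:=\frac{2+\chi\gamma_1}{2+\chi},\qquad\kappa_0:=\frac{1+\gamma_0}{1-\gamma_0}.$$

Then $0<\chi\le1$ and $\gamma_1<q_0<1$.

**Lemma 2.1.** *Let $\boldsymbol\tau\ge0$, $t\ge0$ and $\bar u=\mathbb S_{\boldsymbol\tau}(\bar x)$. Let $\Lambda\supset S$ be finite, $z\in\mathbb R^\Lambda$, and $v:=\mathbb S_{\boldsymbol\tau+t}(z)$, extended by zero. Then*

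$$\|v-\bar u\|\le\|z-\bar x_\Lambda\|+\sqrt s\,t. \tag{8}$$

*If $|z_\mu|\ge\tau_\mu+t$ for each of the $k$ indices $\mu\in\Lambda\setminus S$, then for every $\gamma\in[0,1]$*

$$\|z-\bar x_\Lambda\|\ge\gamma\|v-\bar u\|+\Big(\sqrt{(1-\gamma^2)k}-\gamma\sqrt s\Big)t. \tag{9}$$

*Proof.* Put $h:=v-\bar u$ and $w:=z-\bar x_\Lambda$. On $S$ we have $|h_\mu|\le|w_\mu|+t$. Outside $S$ we have $|\bar x_\mu|\le\tau_\mu$, hence $|h_\mu|\le|w_\mu|$. This proves (8).

Under the additional assumption, $|z_\mu|=|h_\mu|+\tau_\mu+t$ on $\Lambda\setminus S$, so $|w_\mu|\ge|h_\mu|+t$ there. With $a^2:=\|w_S\|^2+\|h_{\Lambda\setminus S}\|^2$ we obtain

$$\|h\|\le a+\sqrt s\,t,\qquad\|w\|\ge\sqrt{a^2+kt^2}\ge\gamma a+\sqrt{(1-\gamma^2)k}\;t.$$

Together these give (9). □

Inequality (9) prevents an approximate fixed point of the thresholded map from filling an admissible set of size $L$. Condition (C1) keeps the iterates approximate fixed points as long as their supports stay small. The next proof combines these two facts.

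**Proposition 2.2.** *Assume (C0), (C1) and (5). Let $\bar u=\mathbb S_{\boldsymbol\tau}(\bar x)$ with $\boldsymbol\tau\ge0$, and suppose that*

$$\|(T(\bar u)-\bar x)_\Lambda\|\le\rho\ \text{ for all admissible }\Lambda,\qquad r>r_0:=\sqrt{\kappa_0}\,\|\bar u\|+\frac{2\rho}{1-\gamma_0}.$$

*Run (2) with $\boldsymbol\alpha^{(n)}=\lambda(\boldsymbol\tau+t_n)$ and $t_n=t_\infty+\theta q^n$, where*

$$q_0\le q<1,\qquad\theta>0,\qquad\chi\sqrt L\,t_\infty\ge\rho,\qquad\mathbb S_{\boldsymbol\tau+t_0}(T(0))=0.$$

*Put $\Lambda_n:=S\cup\operatorname{supp}u^{(n)}\cup\operatorname{supp}u^{(n+1)}$ and $d_n:=\|u^{(n+1)}-u^{(n)}\|$. Then, for all $n\ge0$,*

$$u^{(n+1)}\in\mathcal B,\qquad\#\Lambda_n<L,\qquad d_n\le\tfrac12\chi\sqrt L\,\theta q^n, \tag{10}$$

$$\Gamma_{\boldsymbol\alpha^{(n+1)}}(u^{(n+1)})\le\Gamma_{\boldsymbol\alpha^{(n)}}(u^{(n)})-\lambda(1-\gamma_1)d_n^2, \tag{11}$$

$$\|u^{(n+1)}-\bar u\|\le\gamma_0\|u^{(n)}-\bar u\|+\rho+\sqrt s\,t_n. \tag{12}$$

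*Proof.* Write $x^n:=T(u^{(n)})$, $D:=\frac12\chi\sqrt L$ and $\delta_n:=t_n-t_{n+1}$. The inequality $q\ge q_0$ is equivalent to

$$\gamma_1D+\sqrt L\,(1-q)\le qD. \tag{13}$$

We prove (10) and (11) by induction. They hold for $n=0$, since $u^{(0)}=u^{(1)}=0\in\mathcal B$. Assume them up to index $n$.

*Step 1: the set $\Lambda':=\Lambda_n\cup\operatorname{supp}u^{(n+2)}$ has fewer than $L$ elements.* Otherwise we can choose $\Lambda_n\subset\Lambda\subset\Lambda'$ with $\#\Lambda=L$. We define $z\in\mathbb R^\Lambda$ as follows. On $S\cup\operatorname{supp}u^{(n+1)}$ let $z_\mu:=x^n_\mu$. Every other $\mu\in\Lambda$ satisfies $|x^n_\mu|\le\tau_\mu+t_n$, and there are two cases.

- If $\mu\in\operatorname{supp}u^{(n)}$, then $|x^{n-1}_\mu|>\tau_\mu+t_n$. Choose $z_\mu$ between $x_\mu^{n-1}$ and $x_\mu^n$ with $|z_\mu|=\tau_\mu+t_n$.
- Otherwise $\mu\in\operatorname{supp}u^{(n+2)}$, so $|x_\mu^{n+1}|>\tau_\mu+t_{n+1}$. Let $z_\mu:=\operatorname{sgn}(x^{n+1}_\mu)(\tau_\mu+t_n)$. Then $|z_\mu-x_\mu^{n+1}|\le\max\{|x_\mu^{n+1}-x^n_\mu|,\delta_n\}$.

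By construction, $u^{(n+1)}=\mathbb S_{\boldsymbol\tau+t_n}(z)$, and $|z_\mu|\ge\tau_\mu+t_n$ on $\Lambda\setminus S$. Hence (9) and (C0) give

$$\gamma_0\|u^{(n+1)}-\bar u\|+\chi\sqrt L\,t_n\le\|z-\bar x_\Lambda\|\le\|z-x_\Lambda^{n+1}\|+\gamma_0\|u^{(n+1)}-\bar u\|+\rho.$$

Thus $\|z-x^{n+1}_\Lambda\|\ge2D\theta q^n$. On the other hand, (C1) and (13) give

$$\begin{aligned}\|z-x_\Lambda^{n+1}\|&\le\|(x^{n+1}-x^n)_\Lambda\|+\sqrt L\,\delta_n+\|(x^n-x^{n-1})_{\Lambda_{n-1}}\|\\&\le\gamma_1d_n+\sqrt L\,\delta_n+\gamma_1d_{n-1}\le\Big(q+\frac{\gamma_1}q\Big)D\theta q^n<2D\theta q^n.\end{aligned}$$

For $n=0$ the terms with index $n-1$ are absent. This contradiction proves the claim.

*Step 2: the step length.* Since $\Lambda'$ is admissible, (C1) and (13) yield

$$d_{n+1}\le\|(x^{n+1}-x^n)_{\Lambda'}\|+\sqrt L\,\delta_n\le\gamma_1d_n+\sqrt L\,\delta_n\le D\theta q^{n+1}.$$

*Step 3: a bound on the level set.* Let $G:=f/\lambda+\|\cdot\|_{1,\boldsymbol\tau}$. The vector $\xi:=\bar x-\bar u$ satisfies

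$$|\xi_\mu|\le\tau_\mu,\qquad\langle\xi,\bar u\rangle=\|\bar u\|_{1,\boldsymbol\tau},\qquad\tfrac1\lambda\nabla f(\bar u)+\xi=\bar x-T(\bar u).$$

Let $v\in\mathcal B$ be supported in an admissible set, with $G(v)\le G(0)$. By (7) with $w=\bar u$,

$$\frac{1-\gamma_0}2\|v-\bar u\|^2-\rho\|v-\bar u\|\le G(v)-G(\bar u)\le G(0)-G(\bar u)\le\frac{1+\gamma_0}2\|\bar u\|^2+\rho\|\bar u\|.$$

With $e:=\rho/(1-\gamma_0)$, this implies $(\|v-\bar u\|-e)^2\le(\sqrt{\kappa_0}\|\bar u\|+e)^2$. Therefore $\|v-\bar u\|\le r_0$.

*Step 4: monotonicity.* Let $u:=u^{(n+1)}$, $d:=u^{(n+2)}-u$ and $F:=\frac12\Gamma_{\boldsymbol\alpha^{(n+1)}}$. By (2), the vector $-\nabla f(u)-\lambda d$ is a subgradient of $\|\cdot\|_{1,\boldsymbol\alpha^{(n+1)}}$ at $u+d$. Consequently

$$\langle\nabla f(u),d\rangle+\|u+d\|_{1,\boldsymbol\alpha^{(n+1)}}-\|u\|_{1,\boldsymbol\alpha^{(n+1)}}\le-\lambda\|d\|^2.$$

Let $\sigma\in[0,1]$ be maximal with $u+\sigma d\in\mathcal B$. Convexity of the penalty and (7) on $\Lambda'$ give

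$$F(u+\sigma d)\le F(u)-\lambda\sigma\|d\|^2+\frac{1+\gamma_1}2\lambda\sigma^2\|d\|^2\le F(u)-\frac{1-\gamma_1}2\lambda\sigma\|d\|^2.$$

We have $\lambda G\le F$, and $F(u)\le f(0)=\lambda G(0)$ by the induction hypothesis. Step 3 shows that $\|u+\sigma d-\bar u\|\le r_0<r$, which forces $\sigma=1$. Since the thresholds decrease, (10) and (11) follow for $n+1$.

Finally, (12) follows from (8) and (C0) on $\Lambda_n$. □

From now on, the *geometric thresholds* are

$$\alpha_\mu^{(n)}:=\alpha_\mu+\lambda\theta q^n,\qquad q_0\le q<1,\qquad\theta>0,\qquad\theta\ge\|\mathbb S_{\boldsymbol\alpha/\lambda}(T(0))\|_\infty. \tag{14}$$

**Theorem 2.3.** *Let $u^*$ be a stationary point of (1) with support $S$ of size $s$. Assume (C0) and (C1) with $\bar u=u^*$ and $r>\sqrt{\kappa_0}\|u^*\|$, and let $\gamma_0^2<1-s/L$. Then the iteration (2), (14) satisfies $\#(S\cup\operatorname{supp}u^{(n)})<L$, is monotone in the sense of (11), and obeys*

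$$\|u^{(n)}-u^*\|\le q^n\max\Big\{\|u^*\|,\frac{\sqrt s\,\theta}{q-\gamma_0}\Big\}.$$

**Remark 2.4.** The thresholds (14) do not require knowledge of $\|u^*\|$. By (C0) on the sets $S\cup\{\mu\}$, the lower bound for $\theta$ is at most $2\|u^*\|$. For such $\theta$, relative accuracy $\epsilon$ is reached in $O(1+\log(s/\epsilon))$ steps. If $q=q_0$, the constant depends only on $\gamma_0$, $\gamma_1$ and $s/L$. The decrease in (11) is strict unless $u^{(n)}$ is stationary for $\Gamma_{\boldsymbol\alpha^{(n)}}$.

*Proof of Theorem 2.3.* Apply Proposition 2.2 with $\boldsymbol\tau=\boldsymbol\alpha/\lambda$, $\bar x=T(u^*)$ and $\rho=t_\infty=0$. The error bound follows from (12) by induction. □

The hypotheses may instead be placed at the sparse solution of the underlying equation. Then nothing has to be assumed about stationary points.

**Theorem 2.5.** *Let $\alpha_\mu=\alpha$ for all $\mu$, and let $u^\dagger$ have support $S$ of size $s$. Assume (C0), (C1) and (5) with $\bar u=u^\dagger$. Suppose that*

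$$\|\nabla f(u^\dagger)\|_\infty\le\chi\alpha,\qquad r>\sqrt{\kappa_0}\|u^\dagger\|+\varepsilon,\qquad\text{where }\varepsilon:=\frac{2\sqrt L\,\alpha}{\lambda(1-\gamma_0)}.$$

*Then the iteration (2), (14) satisfies (10) and (11). It converges to a stationary point $u^*$ of (1), and*

$$\|u^{(n)}-u^*\|\le\frac{\chi\sqrt L\,\theta}{2(1-q)}\,q^n,\qquad\#(S\cup\operatorname{supp}u^*)<L,\qquad\|u^*-u^\dagger\|\le\varepsilon.$$

*Proof.* Apply Proposition 2.2 with $\boldsymbol\tau=0$, $\bar x=u^\dagger$, $t_\infty=\alpha/\lambda$ and $\rho=\chi\sqrt L\,\alpha/\lambda$. Summing the step lengths in (10) gives convergence at the stated rate. The limit is stationary by continuity of $T$. The other claims follow by passing to the limit in (10) and (12). □

### 2.2 Contraction towards a single point

We now assume only (3). The counting argument in part (i) below is of the kind used for linear problems in [18]. Thresholds defined by an order statistic, as in part (ii), appear in [11, 15].

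**Theorem 2.6.** *Let $u^*\ne0$ be a stationary point with $s$ nonzero entries. Assume (3) for an integer $L$, and let $0<\gamma_0<\gamma<1$. Run (2) with $\boldsymbol\alpha^{(n)}=\boldsymbol\alpha+\lambda t_n$ in one of the following two settings.*

*(i) $L\ge s+s\gamma_0^2/(\gamma-\gamma_0)^2$, and $t_n:=(\gamma-\gamma_0)\gamma^n\|u^*\|/\sqrt s$.*

*(ii) $L\ge s\gamma^2/(\gamma^2-\gamma_0^2)$, and $t_n$ is the $L$-th largest modulus of the entries of $\mathbb S_{\boldsymbol\alpha/\lambda}(T(u^{(n)}))$. Here $t_n=0$ if fewer than $L$ entries are nonzero.*

*Then $\#\operatorname{supp}u^{(n)}<L$ and $\|u^{(n)}-u^*\|\le\gamma^n\|u^*\|$ for all $n$.*

*Proof.* We use induction on $n$, the case $n=0$ being clear. Put $w:=T(u^{(n)})-T(u^*)$, and use Lemma 2.1 with $\boldsymbol\tau=\boldsymbol\alpha/\lambda$ and $\bar x=T(u^*)$.

(i) We have $|w_\mu|>t_n$ on $\operatorname{supp}u^{(n+1)}\setminus S$. Suppose that this set contains a subset $I$ of size $L-s$. Then (3) with $\Lambda=\operatorname{supp}u^{(n)}\cup I$ gives $\sqrt{L-s}\,t_n<\gamma_0\gamma^n\|u^*\|$, contrary to the choice of $L$. So $\#\operatorname{supp}u^{(n+1)}<L$, and (8) and (3) give

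$$\|u^{(n+1)}-u^*\|\le\gamma_0\gamma^n\|u^*\|+\sqrt s\,t_n=\gamma^{n+1}\|u^*\|.$$

(ii) The support bound holds by construction. If $t_n=0$, the error bound follows from (8) and (3). Otherwise let $I$ index $L$ largest entries. Apply (9) on $S\cup I$ with the parameter $\sqrt{1-s/L}$. The coefficient of $t_n$ is nonnegative, because $k\ge L-s$. Together with (3) for $\Lambda=\operatorname{supp}u^{(n)}\cup I$, this yields

$$\sqrt{1-s/L}\;\|u^{(n+1)}-u^*\|\le\|w_{S\cup I}\|\le\gamma_0\|u^{(n)}-u^*\|.$$

The choice of $L$ means that $\gamma_0\le\gamma\sqrt{1-s/L}$. □

Part (i) gives the error estimate of [5, Theorem 2.4] with a multiple of $s$ in place of (4). Part (ii) applies for some $\gamma<1$ whenever (5) holds. Its thresholds need not decrease, and we do not claim monotonicity for it.

### 2.3 Two classes of operators

Both classes considered in [5] lead to the two-point condition (C1).

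First let $K$ be twice continuously differentiable. Suppose that $(\nabla^2f(\zeta))_{\Lambda\times\Lambda}$ has its spectrum in $[m_-,m_+]\subset(0,\infty)$ for all admissible $\Lambda$ and all $\zeta\in\mathcal B$ supported in $\Lambda$. Put $\kappa:=m_+/m_-$ and $\lambda:=(m_-+m_+)/2$. The mean value theorem gives (C0) and (C1) with $\gamma_0=\gamma_1=(\kappa-1)/(\kappa+1)$. Hence (5) becomes

$$L>\frac{(\kappa+1)^2}{4\kappa}\,s.$$

Next let $K=A+\sigma\mathcal N$, where $A$ is bounded and linear with restricted isometry constant $\delta_L$, and $\mathcal N,\mathcal N'$ are Lipschitz on $\mathcal B$. For $\lambda=1$, the map $T$ differs from $v\mapsto v-A^*(Av-y)$ by a map with Lipschitz constant $O(\sigma)$ on $\mathcal B$. Thus (C1) holds with constant $\delta_L+O(\sigma)$. For fixed $\mathcal B$ and $y$, the condition $\delta_L^2<1-s/L$ therefore implies (5) when $\sigma$ is small.

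## 3 Global minimizers

If the hypotheses of Theorem 2.3 or 2.6 hold at a global minimizer, the iteration converges to it. The uniqueness argument in [5, Remark 2.5] uses the contraction hypothesis at every stationary point. We now derive global minimality from the hypothesis at one stationary point.

The proof uses Maurey's sampling method, which was applied in [14] to pass from sparse to dense vectors. Uniqueness results based on strict dual feasibility can be found in [12]. Throughout this section, $m:=\lambda(1-\gamma_0)$.

**Theorem 3.1.** *Let $u^*$ be a stationary point with support $S$, and let $\mathcal D:=\{v:2\|v\|_{1,\boldsymbol\alpha}\le\Gamma_{\boldsymbol\alpha}(u^*)\}$. Assume (C0) with $\bar u=u^*$ and with $\mathcal D$ in place of $\mathcal B$. Let $\nabla f$ be $M$-Lipschitz on $\mathcal D$, and let $\|K'(u^*)\|^2\le M$. If*

$$L\ge1+5\nu+\frac{4M}m\frac{\|\boldsymbol\alpha_S\|^2}{\alpha^2},\qquad\text{where }\nu:=\frac{M\|K(u^*)-y\|_Y^2}{\alpha^2}, \tag{15}$$

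*then $u^*$ is the unique global minimizer of $\Gamma_{\boldsymbol\alpha}$.*

*Proof.* Let $F:=\frac12\Gamma_{\boldsymbol\alpha}$ and $E:=\{\mu:|g_\mu^*|>\alpha_\mu/2\}$. Then $S\subset E$ and $\#E\le4\|g^*\|^2/\alpha^2\le4\nu$. Put $j:=L-\#E\ge1$. By (6) and (7), every $x\in\mathcal D$ supported in an admissible set satisfies

$$F(x)-F(u^*)\ge\frac m2\|x-u^*\|^2+\sum_\mu\big(\alpha_\mu|x_\mu|+g^*_\mu x_\mu\big)\ge\frac m2\|x-u^*\|^2+\frac12\|x_{E^c}\|_{1,\boldsymbol\alpha}. \tag{16}$$

Suppose that $F(v)\le F(u^*)$ and $h:=v-u^*\ne0$. Then $v\in\mathcal D$. Let $a:=\|v_{E^c}\|_{1,\boldsymbol\alpha}$. By (16), $a>0$.

Draw $\mu_1,\dots,\mu_j\in E^c$ independently with probabilities $\alpha_\mu|v_\mu|/a$, and set

$$x:=v_E+\frac aj\sum_{i=1}^j\frac{\operatorname{sgn}(v_{\mu_i})}{\alpha_{\mu_i}}\,e_{\mu_i}.$$

This vector is supported in an admissible set, and $\|x_{E^c}\|_{1,\boldsymbol\alpha}=a$. In particular $\|x\|_{1,\boldsymbol\alpha}=\|v\|_{1,\boldsymbol\alpha}$, so $x\in\mathcal D$. Moreover $\mathbb Ex=v$ and $\mathbb E\|x-v\|^2\le a^2/(j\alpha^2)$. The Lipschitz bound gives $\mathbb EF(x)\le F(v)+Ma^2/(2j\alpha^2)$. Taking expectations in (16), we find

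$$m\|h\|^2+a\le\frac{Ma^2}{j\alpha^2}. \tag{17}$$

Since $f(v)\ge0$, the inequality $F(v)\le F(u^*)$ also gives $a\le f(u^*)+\|\boldsymbol\alpha_S\|\,\|h\|$. If $a\le2f(u^*)$, the right side of (17) is at most $\nu a/j\le a$. Otherwise $a\le2\|\boldsymbol\alpha_S\|\,\|h\|$, and by (15) the right side is at most $m\|h\|^2$. Both cases contradict (17). □

For sparse solutions, and noise at most proportional to $\alpha$, the resulting order does not depend on $\alpha$.

**Corollary 3.2.** *In the setting of Theorem 2.5, let $\|K(u^\dagger)-y\|_Y\le\delta$ and $r\ge2\|u^\dagger\|_1+\delta^2/(2\alpha)$. Suppose that on $\mathcal B$ the gradient $\nabla f$ is $M$-Lipschitz and $\|K'\|^2\le M$, and that $\sqrt M\delta\le\alpha$. Suppose also that (C1) holds with constant $\gamma_0$ for all index sets of size at most $\lceil50(M/m)^2L\rceil$. Then the limit $u^*$ is the unique global minimizer of $\Gamma_{\boldsymbol\alpha}$.*

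*Proof.* By (6) and (7) on $S\cup\operatorname{supp}u^*$, we have $\Gamma_{\boldsymbol\alpha}(u^*)\le\Gamma_{\boldsymbol\alpha}(u^\dagger)\le\delta^2+2\alpha\|u^\dagger\|_1$. Hence $\mathcal D\subset\mathcal B$. Since (C1) forces $M\ge m$,

$$\sqrt M\,\|K(u^*)-y\|_Y\le\sqrt M\delta+M\varepsilon\le3\alpha\sqrt L\,M/m.$$

Thus $\nu\le9L(M/m)^2$. As $\#\operatorname{supp}u^*<L$, the right side of (15) is at most $50(M/m)^2L$, and Theorem 3.1 applies. □

**Example 3.3.** A term proportional to $\nu$ is necessary in (15). Let $\mathcal J=\mathbb N$, $\lambda=1$, $\alpha_\mu=\alpha$ and $p:=4\alpha(e_1+\dots+e_{2L})$. Fix a smooth $\phi:\mathbb R\to[0,1]$ with $\phi(0)=1$ and $\phi=0$ on $[1/4,\infty)$. Let $y=0$ and $K=\sqrt{2f}$, where

$$f(v):=\tfrac12\|v\|^2+\|p\|^2\Big(2-\phi\big(\|v-p\|^2/\|p\|^2\big)\Big).$$

Every $L$-sparse $v$ satisfies $\|v-p\|^2\ge\|p\|^2/2$, so $T(v)=0$. Thus $u^*=0$ is stationary, and (C1) holds with constant zero. Here $M$ is an absolute constant and $\nu=128ML$. Nevertheless $\Gamma_{\boldsymbol\alpha}(p)-\Gamma_{\boldsymbol\alpha}(0)=-16L\alpha^2<0$.

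## 4 Optimality of the threshold

In this section we show that no change of algorithm allows (5) to be strictly reversed. We follow the classical strategy for oracle lower bounds [13]: many problems are made to agree with one reference problem at the points an algorithm is likely to visit. The task is to achieve this without any loss in the contraction constant.

### 4.1 General setting

An *algorithm with $n$ evaluations* chooses $n$ points of $\ell_2$ adaptively, receives $K$ and $K'$ at each of them, and returns a vector $\hat u$. It may be randomized, it knows all parameters, and its other computations are free. We write $\mathbf 1_S$ for the indicator vector of $S$.

**Theorem 4.1.** *Let $1\le s<L$ and $N>2L$ be integers, and let $0<\gamma_0<1$ satisfy*

$$\Delta:=\gamma_0^2-\Big(1-\frac sL\Big)>0.$$

*Let $\mathcal J=\mathbb N$, $Y=\mathbb R$, $y=0$, $\lambda=1$ and $\alpha_\mu=\alpha\ge0$. There are operators $K_S$, indexed by the $s$-element subsets $S$ of $\{1,\dots,N\}$, with the following properties.*

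*(i) $K_S$ and $K_S'$ are Lipschitz on bounded sets. On $\{\|u\|\le R\sqrt s\}$, the Lipschitz constant of $\nabla f$ is bounded in terms of $\gamma_0$, $L/s$, $N/s$ and $R$ alone.*

*(ii) The vector $u^*=\mathbf 1_S$ is the unique global minimizer of $\Gamma_{\boldsymbol\alpha}$.*

*(iii) Conditions (C0) and (C1) hold with $\bar u=u^*$, $\gamma_1=\gamma_0$ and every radius $r$.*

*(iv) For uniformly distributed $S$, every algorithm with $n$ evaluations satisfies*

$$\mathbb P\Big(\|\hat u-u^*\|\le\tfrac14\|u^*\|\Big)\le(n+1)\Big(\frac{2L}N\Big)^{\Delta s/16}.$$

**Remark 4.2.** For $N=4L$, success with probability $1/2$ requires $n+1\ge2^{\Delta s/16-1}$. For fixed $s$ and $L$, letting $N\to\infty$ shows that no bound on $n$ in terms of $s$, $L$ and $\gamma_0$ exists. For $\alpha=0$ we have $\nabla f(\mathbf 1_S)=0$, so the threshold in Theorem 2.5 is sharp as well.

Two variants follow by changing the order. First, (C0) of order $2L+s$ implies (3). Hence (3) is insufficient when $L<s\gamma_0^2/(2(1-\gamma_0^2))$, and the order in Theorem 2.6(ii), as $\gamma\to1$, is optimal up to the factor $2/\gamma_0^2$. Second, the operators $K_S$ satisfy (C1) on *all* sets of size $L-s$. So if contraction is required on all sets of a given size, the critical size lies between $s/(1-\gamma_0^2)-s$ and $s/(1-\gamma_0^2)$.

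### 4.2 Construction of the operators

We use a smooth substitute for the squared distance, in the manner of Lasry and Lions [9].

**Lemma 4.3.** *For a nonempty closed set $E\subset\mathbb R^N$, let*

$$Q_E(v):=\sup_x\big\{\operatorname{dist}(x,E)^2-2\|x-v\|^2\big\}.$$

*Then $\operatorname{dist}(v,E)^2\le Q_E(v)\le2\operatorname{dist}(v,E)^2$, and $\nabla Q_E$ is Lipschitz with an absolute constant.*

*Proof.* The lower bound follows by taking $x=v$. The upper bound follows from $(d+\varrho)^2-2\varrho^2\le2d^2$. The function

$$\psi(x):=2\|x\|^2-\operatorname{dist}(x,E)^2=\|x\|^2+\sup_{e\in E}\big(2\langle x,e\rangle-\|e\|^2\big)$$

is $2$-strongly convex. Its conjugate $\psi^*$ therefore has a $\frac12$-Lipschitz gradient, and $Q_E(v)=\psi^*(4v)-2\|v\|^2$. □

We work in $\mathbb R^N$ and set

$$m:=1-\gamma_0,\qquad\beta:=2\gamma_0,\qquad c:=\frac sL,\qquad a_0:=\frac c\beta,\qquad a_1:=\frac{1+\gamma_0-c}\beta,$$

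$$b:=\frac{\Delta s}\beta,\qquad\delta:=\frac b{4N},\qquad t_*:=\frac{\Delta s}{32N},\qquad A:=\max\Big\{\frac{\beta a_0^2}{\delta^2},\frac{2N}{b\,t_*^2}\Big\}.$$

Note that $c>1-\gamma_0^2>m$ and $\beta\delta\le1/8$. Direct computation gives

$$\beta(1-a_1)=c-m\in(0,c),\qquad s\,a_1(c-m)-(L-s)\,a_0c=b. \tag{18}$$

Let $\eta\in C^1(\mathbb R)$ equal $\beta z^2/2$ on $[-\delta,a_0+\delta]$ and be affine on each of the two remaining half-lines. Then $\eta$ is convex and nonnegative, $\eta'$ is $\beta$-Lipschitz, and $-\beta\delta\le\eta'\le c+\beta\delta$.

For $v\in\mathbb R^N$ and $t\in[0,1]$, define

$$\begin{aligned}H_S(v,t):={}&\frac m2\|v\|^2-c\sum_\mu v_\mu+\sum_{\mu\in S}\eta(v_\mu-ta_1)+\sum_{\mu\notin S}\eta(v_\mu+ta_0)\\&-(N-L)\,\eta(ta_0)+b\Big(\frac t2+\frac{t^2}4\Big).\end{aligned}$$

The function $H_0:=H_S(\cdot,0)$ does not depend on $S$ and is invariant under permutations of the coordinates.

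Let $\Sigma$ be the set of $L$-sparse vectors in $\mathbb R^N$. Let $E_S\subset\Sigma$ consist of the vectors with at most $L-s$ nonzero entries outside $S$. Put

$$\widehat H_S(v,t):=H_S(v,t)+At^2Q_{E_S}(v),$$

$$g_S(v):=\min_{0\le t\le1}\widehat H_S(v,t)+AQ_\Sigma(v),\qquad g_0:=H_0+AQ_\Sigma.$$

**Lemma 4.4.** *The function $\widehat H_S(v,\cdot)$ is $b/2$-strongly convex on $[0,1]$, and $g_S$ is continuously differentiable. On $\{\|v\|\le R\sqrt s\}$, the Lipschitz constant of $\nabla g_S$ is bounded in terms of $\gamma_0$, $L/s$, $N/s$ and $R$.*

*Proof.* Let $j$ be the number of $\mu\notin S$ with $|v_\mu|>\delta$. For the other $\mu\notin S$, the argument $v_\mu+ta_0$ stays in the quadratic range of $\eta$. Hence, for almost every $t$,

$$\partial_t^2H_S(v,t)\ge\frac b2-\beta a_0^2\big(j-(L-s)\big).$$

Also $Q_{E_S}(v)\ge\delta^2(j-(L-s))_+$. The choice of $A$ gives the asserted strong convexity.

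The minimizer $t(v)$ is therefore unique, and by Danskin's theorem

$$\nabla g_S(v)=\nabla_v\widehat H_S(v,t(v))+A\nabla Q_\Sigma(v).$$

Let $C$ denote constants depending only on the stated parameters. Both $A$ and $N/b$ are such constants. On the ball, $\nabla_v\widehat H_S$ is $C$-Lipschitz in $v$ and $C\sqrt N$-Lipschitz in $t$, while $\partial_t\widehat H_S$ is $C\sqrt N$-Lipschitz in $v$. Here we used Lemma 4.3 and $\nabla Q_{E_S}(0)=0$. By strong convexity, $t(\cdot)$ is $(2C\sqrt N/b)$-Lipschitz. So $\nabla g_S$ has Lipschitz constant at most $C+CN/b$. □

**Lemma 4.5.** *Let $S\subset\Lambda\subset\{1,\dots,N\}$ with $\#\Lambda=L$. On $\mathbb R^\Lambda$, the functions $g_S-\frac{1-\gamma_0}2\|\cdot\|^2$ and $\frac{1+\gamma_0}2\|\cdot\|^2-g_S$ are convex. Moreover, $\mathbf 1_S$ is the unique minimizer of $g_S$ on $\mathbb R^N$.*

*Proof.* Both $Q$-terms vanish on $\mathbb R^\Lambda$. In $H_S$, the $N-L$ summands outside $\Lambda$ cancel the term $-(N-L)\eta(ta_0)$. Therefore

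$$H_S(v,t)-\frac m2\|v\|^2-\frac b4t^2\quad\text{is jointly convex on }\mathbb R^\Lambda\times[0,1]. \tag{19}$$

Partial minimization of a jointly convex function preserves convexity, which proves the first convexity claim. For each $t$, the function $\frac{m+\beta}2\|v\|^2-H_S(v,t)$ is convex in $v$. Taking the supremum over $t$ proves the second, as $m+\beta=1+\gamma_0$.

By (18) and $\beta a_0=c$, all first partial derivatives of $H_S$ vanish at $(\mathbf 1_S,1)$. Put $h^*:=H_S(\mathbf 1_S,1)$. Applying (19) for every $\Lambda$ gives

$$H_S(x,t)\ge h^*+\frac m2\|x-\mathbf 1_S\|^2+\frac b4(1-t)^2,\qquad x\in E_S. \tag{20}$$

In particular $g_S(\mathbf 1_S)=h^*$. Now let $v\in\mathbb R^N$ be arbitrary, and put $t:=t(v)$.

Suppose first that $t\ge t_*$. Let $x$ be a nearest point to $v$ in $E_S$, and let $d:=\|v-x\|$. The point $x$ arises by setting some entries of $v$ outside $S$ to zero. At these entries, $\partial_\mu H_S(x,t)=-c(1-t)$. By convexity in $v$,

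$$H_S(v,t)\ge H_S(x,t)-(1-t)\sqrt N\,d\ge H_S(x,t)-\frac b4(1-t)^2-\frac Nbd^2.$$

With (20) we obtain

$$g_S(v)\ge h^*+\frac m2\|x-\mathbf 1_S\|^2+\Big(At_*^2-\frac Nb\Big)d^2.$$

This exceeds $h^*$ unless $v=\mathbf 1_S$.

Suppose next that $t<t_*$. The bounds on $\eta'$ give $\partial_tH_S\ge-4N/\beta$, so $H_S(v,t)\ge H_0(v)-b/8$. Let $x$ now be a nearest point to $v$ in $\Sigma$, at distance $d$. As before, $H_0(v)\ge H_0(x)-\sqrt N\,d$. Some permutation of $x$ lies in $E_S$, so (20) at $t=0$ gives $H_0(x)\ge h^*+b/4$. Altogether,

$$g_S(v)\ge h^*+\frac b8-\sqrt N\,d+Ad^2\ge h^*+\frac b8-\frac N{4A}>h^*.\qquad\square$$

### 4.3 Proof of the lower bound

*Proof of Theorem 4.1.* Write $u\in\ell_2$ as $(v,w)$, where $v$ contains the first $N$ entries. Set

$$f_S(u):=g_S(v)-\alpha\sum_{\mu\le N}v_\mu+\frac12\|w\|^2+C_0,\qquad K_S:=\sqrt{2f_S}.$$

Define $f_0$ and $K_0$ from $g_0$ in the same way. Both $g_S$ and $g_0$ are bounded below by $\frac m2\|v\|^2-\|v\|_1-N/(2\beta)$. We can thus fix $C_0$, independently of $S$, so that $f_S\ge1$ and $f_0\ge1$. Then (i) follows from Lemma 4.4.

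We have $\frac12\Gamma_{\boldsymbol\alpha}(u)\ge g_S(v)+\frac12\|w\|^2+C_0$, with equality at $\mathbf 1_S$. So Lemma 4.5 gives (ii).

For admissible $\Lambda$, let $\Phi$ be the restriction of $\frac12\|\cdot\|^2-f_S$ to $\mathbb R^\Lambda$. Its gradient is $T(\cdot)_\Lambda$. By Lemma 4.5, both functions $\frac{\gamma_0}2\|\cdot\|^2\pm\Phi$ are convex. Every mollification of $\Phi$ therefore has a Hessian of norm at most $\gamma_0$. Hence $\nabla\Phi$ is $\gamma_0$-Lipschitz, which is (iii).

For (iv), we first establish a tail bound. For fixed $p\in[0,2]^N$ and $P:=\sum_\mu p_\mu$, we claim that

$$\mathbb P\Big(\sum_{\mu\in S}p_\mu\ge\frac c2P+\frac{\Delta s}8\Big)\le\Big(\frac{2L}N\Big)^{\Delta s/16}=:\pi. \tag{21}$$

Let $\xi:=\frac12\log(N/(2L))$. Maclaurin's inequality and $e^x-1\le xe^x$ give

$$\mathbb E\,e^{\xi\sum_Sp_\mu}\le\Big(\frac1N\sum_\mu e^{\xi p_\mu}\Big)^s\le\exp\Big(\frac sN\,\xi e^{2\xi}P\Big)=e^{\xi cP/2}.$$

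Markov's inequality now proves (21).

Fix $u=(v,w)$ and take $p_\mu:=\eta'(v_\mu)+\beta\delta\in[0,2]$. Since $a_0+a_1\le2/\beta$ and $a_0\beta\delta N\le b/4$,

$$\partial_t\widehat H_S(v,0)=\frac b2-a_1\sum_{\mu\in S}\eta'(v_\mu)+a_0\sum_{\mu\notin S}\eta'(v_\mu)\ge\frac2\beta\Big(\frac c2P+\frac{\Delta s}8-\sum_{\mu\in S}p_\mu\Big).$$

By (21), this derivative is positive with probability at least $1-\pi$. In that event, convexity in $t$ and continuity give $t(\cdot)=0$ near $v$. Hence $K_S=K_0$ in a neighborhood of $u$.

Next fix $\hat u$, and let $J:=\{\mu\le N:\hat u_\mu\ge1/2\}$. If $\|\hat u-\mathbf 1_S\|\le\sqrt s/4$, then $J$ and $S$ differ in at most $s/4$ indices. For $p:=2\cdot\mathbf 1_J$, this implies $\sum_Sp_\mu\ge3s/2$ and $cP/2\le5s/4$. By (21), this event has probability at most $\pi$.

Finally, fix the random choices of the algorithm and run it on $K_0$. Its $n$ evaluation points and its output do not depend on $S$. Outside an event of probability at most $(n+1)\pi$, the operator $K_S$ agrees with $K_0$ near all these points, and the output has distance greater than $\sqrt s/4$ from $\mathbf 1_S$. The run on $K_S$ is then identical to the run on $K_0$, and it fails. Averaging over the random choices proves (iv). □
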